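# Where Two Lines Cross: A Short Proof of the Optimal Derivative Order Formula in a Spectral Bias-Variance Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural operator can be given a fractional derivative of its input as an extra feature, and the order $\beta$ of that derivative must then be chosen. For a PDE of order $m$, Mehouachi and Jabari model the resulting error as a spectral bias plus a noise variance. Their main theorem gives the best order up to $O(1/\ln\xi_c)$, where $\xi_c$ is the frequency cutoff of the network. We give a short proof of this theorem in the same model. The logarithm of the error stays within a bounded distance of the maximum of two affine functions, and the formula is their crossing point, projected onto $[0,m]$. The proof involves no differentiation, and its bound is explicit and uniform in the sample size, the noise level and the grid. It assumes a power-law spectrum of smoothness $s>m$ on a band of fixed relative width above the cutoff, with a Sobolev bound beyond that band. A separate argument shows that the best order is below $m$ exactly when the data quality is below an explicit finite threshold.

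## 1 Introduction

Neural operators approximate solution maps of partial differential equations from examples [3, 4]. Mehouachi and Jabari [1] append fractional derivatives $D^\beta u$ to the input of such a model and ask which order works best. A higher order leaves less differentiation to the network, but it amplifies noise. Their main result [1, Theorem 5.6] states that the optimal order is $\beta^*=m-\delta^*\in[0,m]$, where $\delta^*$ is given, up to $O(1/\ln\xi_c)$, by

$$
\boxed{\;\delta_0=\frac{A_c-\ln(n/\sigma^2)}{2\ln(\xi_c\,\xi_{\max})},\qquad A_c=2s\ln\xi_c+(2m+d)\ln\xi_{\max}.\;}\tag{1}
$$

Here $n$ is the sample size, $\sigma$ the noise level, $s$ the input regularity, $d$ the dimension and $\xi_{\max}$ the Nyquist frequency. The derivation outlined in [1, 2] puts both error terms in closed form and solves $\partial_\beta\mathrm{MSE}=0$ to leading order.

**Is the stationarity equation needed?** It is not. We recall the model (§2) and prove the theorem by rescaling two integrals and comparing the error at two points (§3). Interior and endpoint minimizers are handled together. We then determine exactly when $\beta^*<m$ (§4), which the main proof does not require.

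Three points in the statement need care. Formula (1) must be projected onto $[0,m]$. The spectrum must have mass above the cutoff. The strict inequality $\beta^*<m$ holds only below a threshold on $n/\sigma^2$, as [1] notes, although the slides [2] also state it without one. Appendix B shows that none of these conditions can simply be dropped.

Which ideas come from earlier work? The *model and formula* (1) are due to [1]. *Balancing* an increasing error against a decreasing one is classical in nonparametric estimation and regularization [5, 6]. The *stability of a sharp minimum* under bounded perturbations is standard in optimization [7, 8]. Our contribution is to observe that these two principles, applied to the logarithm of the error, give the whole theorem including its remainder. We know of no proof other than that of [1]. Our comparison with it rests on its main text and slides, as we have not examined its appendices. No result of [1] is used in our proofs.

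## 2 Background

### 2.1 The Error Model

We use the unitary Fourier transform on $\mathbb R^d$, under which a derivative of order $\beta$ acts as a multiplier of modulus $|\xi|^\beta$. Let $u$ be a random input with spectrum $S(\xi)=\mathbb E|\hat u(\xi)|^2$. Let $\eta_1,\dots,\eta_n$ be centered noise fields, independent of each other and of $u$, with $\mathbb E|\hat\eta_j(\xi)|^2=\sigma^2\mathbf 1_{|\xi|\le\xi_{\max}}$ and $\sigma>0$.

The model charges for two things: the $m-\beta$ missing derivatives above the cutoff, and the averaged noise after differentiation.

**Definition 2.1 (Spectral Error).** For weights $C_B,C_V>0$ and $\beta\in[0,m]$, set $\mathrm{MSE}(\beta)=\mathbb E\|e_\beta\|_2^2$, where

$$
\hat e_\beta=\sqrt{C_B}\,\mathbf 1_{|\xi|>\xi_c}\,|\xi|^{m-\beta}\,\hat u+\sqrt{C_V}\,|\xi|^\beta\,\frac1n\sum_{j=1}^n\hat\eta_j .
$$

All cross terms have mean zero, so Plancherel's identity gives

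$$
\mathrm{MSE}(\beta)=\underbrace{C_B\int_{|\xi|>\xi_c}|\xi|^{2(m-\beta)}S(\xi)\,d\xi}_{B(\beta)}+\underbrace{\frac{C_V\sigma^2}{n}\int_{|\xi|\le\xi_{\max}}|\xi|^{2\beta}\,d\xi}_{V(\beta)}.\tag{2}
$$

This is the objective minimized in [1, Theorem 5.6]. All our results concern (2). We make no claim that it equals the test error of a trained network.

### 2.2 The Spectrum

**Assumption 2.2 (Spectral Decay).** Fix $s>m>0$, $C_S>0$, $R\ge0$ and $\lambda\in(1,\infty]$. The cutoffs satisfy $1<\xi_c\le\xi_{\max}$, and for some $\Xi\in[\lambda\xi_c,\infty]$,

$$
S(\xi)=C_S|\xi|^{-2s-d}\quad\text{for }\xi_c<|\xi|\le\Xi,\qquad\int_{|\xi|>\Xi}|\xi|^{2s}S(\xi)\,d\xi\le R^2 .
$$

**Remark 2.3 (Relation to the Original Hypotheses).** In [1], the inputs lie in the $H^s$ ball of radius $R$ with $s>m+d/2$. The power law is prescribed up to $\xi_{\max}$, while the bias integral runs to infinity. Assumption 2.2 covers both readings of this setup.

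- If the power law is continued to infinity, take $\Xi=\lambda=\infty$ and $R=0$. No separation between the cutoffs is needed.
- If it is imposed only up to $\xi_{\max}$, take $\Xi=\xi_{\max}$. The Sobolev ball supplies the tail bound. This reading needs $\xi_{\max}\ge\lambda\xi_c$ for a fixed $\lambda>1$, and the formula can fail otherwise (Appendix B).

## 3 The Crossing Argument: Why the Formula Holds

### 3.1 The Core Idea

On a logarithmic scale, the bias and the variance are straight lines in the gap $\delta=m-\beta$, up to bounded errors. Their maximum is a V whose sides have slope at least $2\ln\xi_c$ in absolute value. A bounded perturbation can move the bottom of such a V by only $O(1/\ln\xi_c)$.

The size of the perturbation is controlled by four constants:

$$
b_-=C_BC_S\int_{1<|z|\le\lambda}|z|^{-2s-d}\,dz,\qquad b_+=C_BC_S\int_{|z|>1}|z|^{2m-2s-d}\,dz+C_BR^2,
$$

$$
v_-=C_V\int_{|z|\le1}|z|^{2m}\,dz,\qquad v_+=C_V\int_{|z|\le1}dz .
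$$

All four are positive, and $b_+$ is finite because $s>m$. Put

$$
K=\frac{b_++v_+}{\min\{b_-,v_-\}}>1 .
$$

This constant does not depend on $n$, $\sigma$, $\xi_c$ or $\xi_{\max}$.

### 3.2 The Optimal Derivative Order

**Theorem 3.1 (Optimal Derivative Order).** *Under Assumption 2.2, let $\bar\delta$ be the point of $[0,m]$ nearest to the number $\delta_0$ in (1).*

**(i) Uniqueness.** *The error (2) has a unique minimizer $\beta^*=m-\delta^*$ on $[0,m]$.*

**(ii) Location.** *The gap satisfies*

$$
\boxed{\;-\frac{\ln K}{2\ln\xi_{\max}}\;\le\;\delta^*-\bar\delta\;\le\;\frac{\ln K}{2\ln\xi_c}.\;}
$$

*In particular, $\delta^*=\bar\delta+O(1/\ln\xi_c)$ uniformly in $n$, $\sigma$ and $\xi_{\max}$.*

**(iii) Strict gap.** *If $\xi_{\max}^{2m}>K$ and $n/\sigma^2<e^{A_c}/K^2$, then $\beta^*<m$.*

*Proof.* Write $F(\delta)=\mathrm{MSE}(m-\delta)$, $\ell=\ln\xi_c$ and $L=\ln\xi_{\max}$, so that $0<\ell\le L$. Substituting $\xi=\xi_cz$ in the bias and $\xi=\xi_{\max}z$ in the variance gives

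$$
F(\delta)=b(\delta)\,e^{f(\delta)}+v(\delta)\,e^{g(\delta)},
$$

where

$$
\begin{aligned}
f(\delta)&=2(\delta-s)\ell, & b(\delta)&=C_B\int_{|z|>1}|z|^{2\delta}\,\xi_c^{2s+d}S(\xi_cz)\,dz,\\
g(\delta)&=(2m+d-2\delta)L-\ln(n/\sigma^2), & v(\delta)&=C_V\int_{|z|\le1}|z|^{2(m-\delta)}\,dz .
\end{aligned}
$$

Both $b$ and $v$ increase with $\delta$. Their values at $0$ and $m$ therefore give $b_-\le b\le b_+$ and $v_-\le v\le v_+$. (For the part of $b(m)$ with $|z|>\Xi/\xi_c$, use $|z|^{2m}\le|z|^{2s}$ and the tail bound.) Hence, with $H=\max\{f,g\}$,

$$
\min\{b_-,v_-\}\,e^{H}\le F\le(b_++v_+)\,e^{H}\qquad\text{on }[0,m].\tag{3}
$$

**Part (i).** The function $F$ is continuous by dominated convergence. It is strictly convex because $\delta\mapsto|\xi|^{\pm2\delta}$ is strictly convex for $|\xi|\ne0,1$. So it has exactly one minimizer on $[0,m]$.

**Part (ii).** Since $F(\delta^*)\le F(\bar\delta)$, inequality (3) yields

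$$
H(\delta^*)-H(\bar\delta)\le\ln K.\tag{4}
$$

The two lines cross at $\delta_0$, because $f(\delta)-g(\delta)=2(\ell+L)(\delta-\delta_0)$.

- If $\delta^*>\bar\delta$, then $\bar\delta<m$, so $\bar\delta\ge\delta_0$. Thus $H=f$ at both points, and (4) reads $2\ell(\delta^*-\bar\delta)\le\ln K$.
- If $\delta^*<\bar\delta$, then $\bar\delta>0$, so $\bar\delta\le\delta_0$. Thus $H=g$ at both points, and (4) reads $2L(\bar\delta-\delta^*)\le\ln K$.

**Part (iii).** The hypotheses give $m>\frac{\ln K}{2L}$ and $\delta_0>\frac{\ln K}{\ell+L}\ge\frac{\ln K}{2L}$. So $\bar\delta>\frac{\ln K}{2L}$, and part (ii) gives $\delta^*>0$. ∎

Parts (i) and (ii) are the theorem of [1], with an explicit remainder. Part (iii) makes precise the leading-order criterion $n/\sigma^2<e^{A_c}$ that accompanies it there.

**Remark 3.2 (What the Proof Avoids).** Even for a pure power law, the condition $F'(\delta)=0$ is the implicit equation

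$$
(\xi_c\xi_{\max})^{2\delta}=\frac{\sigma^2e^{A_c}}{n}\cdot\frac{C_V}{C_BC_S}\cdot\frac{2s-2\delta}{2m+d-2\delta}\cdot\frac{L-(2m+d-2\delta)^{-1}}{\ell+(2s-2\delta)^{-1}} .
$$

A proof along this route must control the sign and logarithm of the last factor, which is unbounded over the admissible cutoffs. It must also treat separately the cases with no root in $[0,m]$. The comparison (4) replaces these steps. The equation does contain next-order information, which our argument does not recover.

**Example 3.3 (A Typical Setting).** Take $m=2$, $d=1$, $s=3$, $\xi_c=100$ and $\xi_{\max}=3200$. Then $A_c\approx68$, as in [1]. For a pure power law with $C_V=C_BC_S$, we find $K=9$, so

$$
-0.14\le\delta^*-\bar\delta\le0.24
$$

for every $n$ and $\sigma$. With $n=1000$, the noise level $\sigma=10^{-3}$ gives $\delta_0\approx1.86$. The level $\sigma=0.05$ gives $\delta_0\approx2.17>m$, so the projection matters at realistic parameter values.

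## 4 The Threshold: When Is $\beta^*<m$?

One derivative, taken at the endpoint, sharpens part (iii) to an equivalence. The source mentions a constant shift of its threshold in a next-order analysis, so we claim no priority for this refinement.

**Proposition 4.1 (Exact Threshold).** *Under Assumption 2.2, $\beta^*<m$ if and only if*

$$
\frac n{\sigma^2}<T:=\frac{C_V\int_{|\xi|\le\xi_{\max}}|\xi|^{2m}\ln|\xi|\,d\xi}{C_B\int_{|\xi|>\xi_c}S(\xi)\ln|\xi|\,d\xi},
$$

*and $T$ is finite. If $\Xi=\infty$, then*

$$
T=e^{A_c}\cdot\frac{C_V}{C_BC_S}\cdot\frac{2s}{2m+d}\cdot\frac{\ln\xi_{\max}-\frac1{2m+d}}{\ln\xi_c+\frac1{2s}} .\tag{5}
$$

**Proposition 4.2 (Monotonicity).** *Under Assumption 2.2, with $S$ and the other parameters fixed, $\beta^*$ is nondecreasing in $n/\sigma^2$ and nonincreasing in $\xi_c$.*

Both proofs are in Appendix A. They give precise forms of the three consequences that [1] draws from its theorem.

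1. **Sub-physical orders.** The inequality $\beta^*<m$ holds exactly below $T$. The simpler condition $n/\sigma^2<e^{A_c}$ suffices if $m\ge1$, $s>m+d/2$, $\xi_{\max}\ge2\xi_c$, $C_V\ge C_BC_S$, and $S\le C_S|\xi|^{-2s-d}$ above $\xi_c$ (Appendix A).
2. **Recovery of the physical order.** We have $\beta^*=m$ as soon as $n\ge\sigma^2T$. In Example 3.3, $T\approx1.98\,e^{A_c}$.
3. **Trends.** More noise, fewer samples or a higher cutoff never raise $\beta^*$. This holds for the minimizer itself, with no remainder term.

## 5 Conclusion

Within the spectral model (2), the optimal order formula is the projected crossing point of two lines, and its remainder is a constant divided by their slopes. How closely (2) describes a trained neural operator is a separate question, which this paper does not address.

## Appendix A: Proofs for Section 4

We keep the notation $F$, $\ell$ and $L$ from §3.2.

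### A.1 Proof of Proposition 4.1

The denominator of $T$ is positive because $\xi_c>1$. It is finite because $\ln|\xi|\le|\xi|^{2m}/(2m)$ and $B(0)<\infty$. The numerator is also finite.

Since $F$ is convex with a unique minimizer, $\delta^*>0$ if and only if $F'(0+)<0$. By convexity, the difference quotients at $0$ of each integrand in (2) lie between its derivative at $\delta=0$ and its quotient at $\delta=m$. Both bounds are integrable, so dominated convergence gives

$$
\tfrac12F'(0+)=C_B\int_{|\xi|>\xi_c}S(\xi)\ln|\xi|\,d\xi-\frac{C_V\sigma^2}{n}\int_{|\xi|\le\xi_{\max}}|\xi|^{2m}\ln|\xi|\,d\xi .
$$

This is negative exactly when $n/\sigma^2<T$. Formula (5) follows in polar coordinates from

$$
\int_0^Xr^{q-1}\ln r\,dr=\frac{X^q}{q}\Big(\ln X-\frac1q\Big),\qquad\int_X^\infty r^{-q-1}\ln r\,dr=\frac{X^{-q}}{q}\Big(\ln X+\frac1q\Big),
$$

with $(q,X)=(2m+d,\xi_{\max})$ in the first identity and $(q,X)=(2s,\xi_c)$ in the second. ∎

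### A.2 The Sufficient Condition $n/\sigma^2<e^{A_c}$

Under the conditions listed in the first consequence of §4, we have $2s>2m+d\ge3$. Hence

$$
\frac1{2m+d}+\frac1{2s}<\frac23<\ln2\le L-\ell .
$$

Each of the three factors multiplying $e^{A_c}$ in (5) is therefore at least $1$. Replacing the pure power law by a smaller spectrum only decreases the denominator of $T$. Thus $T\ge e^{A_c}$. ∎

### A.3 Proof of Proposition 4.2

We use the standard argument of monotone comparative statics [9]. Adding a nondecreasing function of $\delta$ to an objective with unique minimizer $\delta^*$ cannot move the minimizer to the right, since every $\delta>\delta^*$ remains strictly worse than $\delta^*$.

Apply this to $(n/\sigma^2)F$, which has the same minimizer as $F$. Raising $n/\sigma^2$ adds a positive multiple of $B(m-\delta)$. Lowering the cutoff from $\xi_c$ to $\xi_c'>1$ adds a positive multiple of $\int_{\xi_c'<|\xi|\le\xi_c}|\xi|^{2\delta}S(\xi)\,d\xi$. Both functions are nondecreasing in $\delta$, so neither change increases $\delta^*$. ∎

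## Appendix B: Why the Restrictions Are Needed

**The projection.** The number $\delta_0$ ranges over all of $\mathbb R$ as $n/\sigma^2$ varies, while $\delta^*\in[0,m]$. The clause $\beta^*\in[0,m]$ in [1] must therefore be read as projecting (1), or as restricting to $\delta_0\in[0,m]$. Theorem 3.1 covers both readings.

**The band above the cutoff.** Let $S$ follow the power law up to $\xi_{\max}$ and vanish beyond it. Fix any $\xi_c>e$, set $n/\sigma^2=\xi_c^{2s+2m+d}$, and let $\xi_{\max}\downarrow\xi_c$. Then $\delta_0\to0$ and $B\to0$ uniformly. Meanwhile $V$ converges uniformly to a positive multiple of $\xi_c^{2\beta+d}/(2\beta+d)$, which is strictly increasing in $\beta$. Hence $\beta^*\to0$ and $\delta^*-\bar\delta\to m$. Since $\xi_c$ can be arbitrarily large, no uniform $O(1/\ln\xi_c)$ bound holds for such spectra without separating the cutoffs.

**The threshold.** Proposition 4.1 gives $\beta^*=m$ for every sufficiently large finite $n$, so $\delta^*>0$ is false as an unconditional statement. Moreover, $T$ is proportional to $C_V/C_B$, while $A_c$ does not involve these weights. The condition $n/\sigma^2<e^{A_c}$ therefore cannot suffice for all weights.

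**The order of the remainder.** Doubling both $C_V$ and $n$ leaves (2) unchanged but shifts $\delta_0$ by $\ln2/(2\ln(\xi_c\xi_{\max}))$. For large cutoffs, choose $n/\sigma^2$ so that both values of $\delta_0$ lie in $[0,m]$. One of them then misses $\delta^*$ by at least half this shift. Taking $\xi_{\max}=2\xi_c$ shows that the remainder in Theorem 3.1 cannot be replaced by $o(1/\ln\xi_c)$ for all weights.
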